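# How much conditioning can a calibration set support? Minimax average coverage error for lifted prediction intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted prediction intervals condition on a summary $Z$ of the covariates, such as the output of a trained model. We determine how accurate they can be with $n$ calibration points, for every deterministic or random summary and without smoothness assumptions. We assume that the mechanism producing $Z$ is known and that the covariates have a bounded density with respect to a known reference law. Errors are averaged over $Z$.

The answer is a single number $\Gamma_n$, the value of a semidefinite programme that does not involve the responses. Up to constants independent of the summary, the covariate space and $n$, it equals the minimax error for estimating $\mathbb E[Y\mid Z]$ when $Y$ is bounded. It also equals the minimax conditional coverage error of intervals at a fixed level, when $Y$ has bounded conditional densities with respect to some probability measure. For unrestricted responses with continuous laws given $Z$, the coverage error is larger by at most a factor of order $\log n$. For each large $n$, some summary attains this factor.

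For binary responses and a known covariate law, a second programme gives the best honest confidence radius around a correct pilot that is bounded away from zero and one. We also obtain a compactness criterion for uniform consistency and trade-offs between training and calibration.

## 1 Introduction

The MAPS algorithm of Salnikov, Leonte and Michalewicz (2024) builds prediction intervals by conditioning on a prediction $\hat f(X)$ instead of a high-dimensional covariate $X$. They call this the lifted predictive model. Their guarantee is asymptotic, and it assumes that the lifted conditional law can be estimated consistently. They leave open non-asymptotic coverage bounds, the trade-off between training and calibration, and richer lifted structures.

These problems share one question: given any variable on which we wish to condition, how many calibration points does it cost? We answer it with matching upper and lower bounds.

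### 1.1 Notation

Covariates take values in a standard Borel space $\mathcal X$, and responses are real. The calibration set $\mathcal D_n=\{(X_i,Y_i)\}_{i\le n}$ and the out-of-sample pair $(X_o,Y_o)$ are i.i.d. from $P$. Any auxiliary randomness used by a procedure counts as part of $\mathcal D_n$. The miscoverage level is $\alpha\in(0,1)$, and $\bar\alpha=\alpha\wedge(1-\alpha)$. We write $\|\cdot\|$ for a Euclidean or Hilbert norm.

### 1.2 Motivation

The dimension of the conditioning variable does not measure its cost. Consider three scalar predictions, with no smoothness assumption on $Y\mid X$.

- For a fixed model with continuously distributed output, the worst-case error does not tend to zero.
- After rounding to $M$ equally likely values, it is of order $1\wedge\sqrt{M/n}$.
- If training adds a non-degenerate Lipschitz Gaussian field to a Lipschitz model with uniform covariates on $[0,1]^d$, $d\ge2$, the error averaged over the field is of order $n^{-(d-1)/(2d)}$.

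In the last case the deployed model is still a deterministic function with continuous output. All three rates are values of one formula (Example 2 and Proposition 2).

### 1.3 Related work

Vovk (2012), Lei and Wasserman (2014) and Barber et al. (2021) prove impossibility results for conditional coverage. Gupta et al. (2020) do so for calibration. Positive results condition on discretised predictions (van der Laan and Alaa, 2024) or on intervals of predictions (Yang et al., 2026). Others restrict the class of weight functions (Gibbs et al., 2025; Areces et al., 2024).

Another approach conditions on a noisy variable. Hore and Barber (2025) and Conrad et al. (2026) add noise to the covariates, and Ciosek et al. (2025, 2026) add it to the prediction. These analyses use a noise density. There is no such density when one conditions on the exact output of a continuous model.

The closest general results concern means. Hu et al. (2022) characterise a class of learning problems that includes estimating $\mathbb E[Y\mid Z]$ for binary $Y$ and known $P_X$. Their metric entropy bounds yield the compactness criterion for that problem. They match only up to powers of the target accuracy, so they do not determine rates.

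Juditsky and Nemirovski (2018), extending Donoho et al. (1990), use semidefinite programming to construct linear estimators in finite-dimensional Gaussian models. These are optimal up to a logarithm of the problem size, a factor that is infinite for continuous covariates. We remove it in our setting with a self-bounding argument modelled on a proof of Grothendieck's inequality (see Alon and Naor, 2006).

| Work | Conditioning variable | Target | Gap between bounds |
|---|---|---|---|
| Salnikov et al. | fixed prediction | intervals | asymptotic only |
| Ciosek et al. (2026) | prediction plus noise | calibration error | $\log^{3/2}n$ |
| Hu et al. | any | means | powers of the accuracy |
| Juditsky and Nemirovski | finite, Gaussian model | means | logarithm of problem size |
| This paper, under Assumption 1 | any | means and intervals | constant; a sharp $\log n$ for unrestricted responses |

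*Table 1: Comparison of guarantees.*

### 1.4 Contributions

**A minimax formula.** We introduce the width $\Gamma_n$ of a lift. For a known lift and a dominated covariate law, it determines the minimax average error of lifted means and intervals (Theorem 2). Unrestricted responses can cost an extra factor $\log n$, and no more (Theorem 3).

**Model assessment.** In binary classification with a known covariate law, we find the value of a pilot of given uniform accuracy. We also find the smallest error that can be certified when the pilot is correct (Theorem 4).

**Learning algorithms.** We characterise the lifts that permit uniformly consistent intervals (Corollary 1). We then bound the width for randomised learning algorithms, including those with vector outputs (Propositions 1 and 2).

### 1.5 Paper outline

Section 2 defines lifts and their width. Section 3 gives the algorithm, Section 4 its minimax properties, and Section 5 the applications. Proofs are in the appendices.

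## 2 Model-agnostic conditioning

**Definition 1.** A *lift* is a Markov kernel $Q$ from $\mathcal X$ to a standard Borel space $\mathcal Z$. Given $(X_o,Y_o,\mathcal D_n)$, the lifted variable $Z_o$ has law $Q(\cdot\mid X_o)$. We write
$$\psi(z)=\mathbb E[Y_o\mid Z_o=z],\qquad F(y\mid z)=\Pr(Y_o\le y\mid Z_o=z).$$

**Example 1 (Trained models).** Fix a training set and a learning algorithm. Let $\omega$ be the algorithm's random seed, independent of the calibration and test data, and let $\hat f_\omega$ be its output. Take $Z=(\omega,\hat f_\omega(X))$. Then $F(\cdot\mid Z)$ is the lifted law of the model actually deployed, at its exact prediction.

Fix a probability measure $\mu$ on $\mathcal X$. Procedures may depend on $\mu$ and $Q$.

**Assumption 1.** For some $B\in[1,\infty)$ and $D\in[2,\infty]$,
$$P_X\le B\mu,\tag{A1}$$
$$P_{Y\mid X=x}\le D\lambda\quad\text{for all }x\text{, for some probability measure }\lambda.\tag{A2}$$
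We denote this class by $\mathcal P(B,D)$. The measure $\lambda$ is unknown, and $D=\infty$ means that (A2) is dropped.

Neither condition imposes any continuity in $x$. The two minimax errors are
$$R_n^{\rm mean}(B)=\inf_{\hat\psi}\sup_P\ \mathbb E\,|\hat\psi(Z_o)-\psi(Z_o)|,$$
$$R_n^{\rm cov}(B,D)=\inf_{\widehat C}\sup_P\ \mathbb E\,\big|\Pr(Y_o\in\widehat C(Z_o)\mid Z_o,\mathcal D_n)-(1-\alpha)\big|.$$
In the first, $P$ satisfies (A1) and $Y\in[0,1]$. In the second, $\widehat C$ is interval-valued, and $P\in\mathcal P(B,D)$ has continuous $F(\cdot\mid Z_o)$ almost surely.

### 2.1 The width of a lift

Let $\pi(dx,dz)=\mu(dx)Q(dz\mid x)$. Under $\pi$, let $\nu$ be the law of $Z$ and $\pi_z$ the law of $X$ given $Z=z$. For a scalar or vector-valued function $v$, put
$$Tv(z)=\int v\,d\pi_z.$$
We write $\|\cdot\|_1$ for the norm of $L^1(\nu)$ and $\|\cdot\|_2$ for that of $L^2(\mu)$.

**Definition 2.** For real $m>0$, let $\mathcal F_m$ consist of the measurable maps $\Phi$ from $\mathcal X$ to a separable Hilbert space such that
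$$\|\Phi(x)\|\le1\ \text{ for all }x,\qquad \int\langle\Phi,u\rangle^2d\mu\le\|u\|^2/m\ \text{ for all }u.$$
The *width* of the lift is
$$\Gamma_m=\sup_{\Phi\in\mathcal F_m}\int\|T\Phi(z)\|\,\nu(dz).\tag{1}$$

The map $\Phi$ embeds the covariates in a unit ball, with second moment at most $1/m$ in each direction. The width measures how much length survives averaging given $Z$.

By monotone convergence, finite-dimensional $\Phi$ suffice. By taking adjoints, the second constraint is equivalent to
$$\Big\|\int h\Phi\,d\mu\Big\|^2\le\|h\|_2^2/m\quad\text{for all real or complex }h\in L^2(\mu).\tag{2}$$
In terms of the kernel $\langle\Phi(x),\Phi(x')\rangle$, (1) is a possibly infinite-dimensional semidefinite programme.

**Example 2 (A fixed model).** Let $Z=\hat f(X)$, and suppose $\nu$ has atoms of masses $p_j$ and non-atomic mass $p_c$. Replacing $\Phi$ by its conditional expectation given $Z$ preserves the constraints and the objective. On the $j$th atom we must then have $p_j\|\Phi\|^2\le1/n$. Use orthogonal vectors for the atoms and for small cells of the non-atomic part. This gives
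$$\Gamma_n=p_c+\sum_j\min\{p_j,\sqrt{p_j/n}\}.$$

The width has a dual description as a balance of bias and noise. For weights $a\in L^2(\nu\otimes\mu)$, possibly negative, define
$$Av(z)=\int a(z,x)v(x)\,\mu(dx),\quad b(a)=\sup_v\int\|Tv-Av\|\,d\nu,\quad s(a)=\int\|a(z,\cdot)\|_2\,\nu(dz).$$
The supremum is over measurable maps $v$ into Euclidean unit balls of any dimension.

**Lemma 1.** *For every $m>0$ there are weights $a$ such that $b(a)+s(a)/\sqrt m\le\sqrt2\,\Gamma_m$.*

See Appendix A.1 for a proof.

## 3 The weighted lifting algorithm

**Algorithm 1.** *Input:* $\mathcal D_n$, a lifted value $z$, the level $\alpha$, and the weights of Lemma 1 with $m=n$.

1. Compute $\widehat G(y,z)=n^{-1}\sum_i a(z,X_i)\mathbb I(Y_i\le y)$ and $\hat w(z)=\widehat G(\infty,z)$.
2. If $\hat w(z)>0$, set $\widehat F(y\mid z)=1\wedge\sup_{y'\le y}\widehat G(y',z)/\hat w(z)$. Otherwise, use the empirical distribution of the responses.
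3. Return the leftmost shortest closed interval $\widehat C(z)$ with $\widehat F(\cdot\mid z)$-mass at least $1-\alpha$.
4. If $Y\in[0,1]$, also return $\hat\psi(z)=\sum_i a(z,X_i)Y_i/\{n\hat w(z)\}$, clipped to $[0,1]$. Set it to zero if $\hat w(z)\le0$.

The algorithm does not use $B$, $D$ or $\lambda$.

**Theorem 1.** *Let $P\in\mathcal P(B,D)$ and $\Delta(z)=\sup_y|\widehat F(y\mid z)-F(y\mid z)|$. Then*
$$\mathbb E\,\Delta(Z_o)\le3B\{6+\log_2(D\wedge n)\}\,\Gamma_n.\tag{3}$$
*The interval $\widehat C(z)$ has conditional coverage at least $1-\alpha-2\Delta(z)$. If $F(\cdot\mid z)$ is continuous, its coverage is at most $1-\alpha+2\Delta(z)$. It is no longer than any interval with conditional coverage at least $1-\alpha+2\Delta(z)$.*

*If $Y\in[0,1]$, then $\mathbb E|\hat\psi(Z_o)-\psi(Z_o)|\le3B\Gamma_n$.*

See Appendix A.2 for a proof.

## 4 Minimax properties of lifted inference

Our main result shows that the width is also a lower bound for all procedures.

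**Theorem 2.** *For every $\mu$, every lift $Q$, and all $n\ge1$, $\alpha\in(0,1)$, $B\in[1,\infty)$ and $D\in[2,\infty]$,*
$$\frac{\Gamma_n}{170}\le R_n^{\rm mean}(B)\le3B\,\Gamma_n,$$
$$\frac{\bar\alpha\,\Gamma_n}{128}\le R_n^{\rm cov}(B,D)\le6B\{6+\log_2(D\wedge n)\}\,\Gamma_n.$$
*Both lower bounds hold when $P_X=\mu$ is known. The first also holds for binary responses.*

Conservative intervals do not avoid the lower bound. The laws in its proof have conditional densities at most $3/2$. An interval that overcovers by $t$ is therefore at least $2t/3$ longer than the shortest valid interval. So the lower bound, multiplied by $2/3$, also applies to undercoverage plus excess length.

When $D=\infty$, the two coverage bounds differ by a logarithm. This gap cannot be removed.

**Theorem 3.** *For every $n\ge e^8$ there are $\mu$ and $Q$ such that, for all $\alpha\le1/8$,*
$$R_n^{\rm cov}(1,\infty)\ge\frac{\alpha}{48}\,\Gamma_n\log n.$$

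For these lifts, prediction intervals are harder than class probabilities by a factor of order $\log n$. For a fixed lift, however, the two problems are solvable in the same cases.

**Corollary 1.** *Fix $\mu,Q,B,\alpha$ and $D\in[2,\infty]$.*

*(a) The following are equivalent:*

- *$\Gamma_n\to0$;*
- *$R_n^{\rm mean}(B)\to0$;*
- *$R_n^{\rm cov}(B,D)\to0$;*
- *the set $\mathcal K=\{Tg:|g|\le1\}$ is relatively compact in $L^1(\nu)$.*

*(b) We have $\sqrt n\,\Gamma_n\to\int\|d\pi_z/d\mu\|_2\,\nu(dz)$, where the integrand is infinite if $\pi_z\not\ll\mu$.*

Thus $\Gamma_n=O(n^{-1/2})$ exactly when ordinary importance weights exist and have a finite average $L^2$ norm. See Appendices B.2–B.4 for proofs.

### 4.1 Distribution-free model assessment in binary classification

Let $P_X=\mu$ and $Y\mid X\sim\mathrm{Bernoulli}(\eta(X))$, so that $\psi=T\eta$. Suppose training has supplied a pilot $\eta_0:\mathcal X\to[1/4,3/4]$. We call a statistic $U\ge0$ a *certificate* if
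$$\Pr\nolimits_\eta(\|T\eta-T\eta_0\|_1\le U)\ge0.9\quad\text{for every measurable }\eta:\mathcal X\to[0,1].$$
Define $\Lambda_n$ as in (1), with the constraints replaced by
$$\|\Phi(x)\|\le1,\qquad\iint\langle\Phi(x),\Phi(x')\rangle^2\mu(dx)\mu(dx')\le n^{-2}.\tag{4}$$
Both widths constrain the operator $\int\Phi\otimes\Phi\,d\mu$. For $\Gamma_n$ its operator norm is at most $1/n$, and for $\Lambda_n$ its Hilbert–Schmidt norm is. Hence $\Gamma_{n^2}\le\Lambda_n\le\Gamma_n$.

**Theorem 4.** *In this setting, the following hold for every lift.*

*(a) For $0<\delta\le1/4$,*
$$\frac{\delta\,\Gamma_{n\delta^2}}{72}\le\inf_{\hat\psi}\sup_{\|\eta-\eta_0\|_\infty\le\delta}\mathbb E_\eta\|\hat\psi-T\eta\|_1\le\sqrt2\,\delta\,\Gamma_{n\delta^2}.$$

*(b) For $n\ge2$, with the infimum taken over certificates,*
$$\frac{\Lambda_n}{4000}\le\inf_U\mathbb E_{\eta_0}U\le14\,\Lambda_n.$$

Part (a) gives the joint effect of training accuracy $\delta$ and calibration size $n$. Part (b) gives the uncertainty that must be reported even when the pilot is correct. See Appendix B.5 for a proof.

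For a fixed model with discrete output, the argument of Example 2 gives
$$\Lambda_n=\sup\Big\{\sum_jp_jt_j:\ 0\le t_j\le1,\ \sum_jp_j^2t_j^4\le n^{-2}\Big\}.$$
With $M$ equally likely values, this is $1\wedge M^{1/4}n^{-1/2}$. Such discrete rates are familiar from Valiant and Valiant (2017) and Lee and Barber (2021). Part (b) extends them to arbitrary lifts.

## 5 Applications to learning algorithms

In this section $Z=(\omega,\hat f_\omega(X))$, as in Example 1, and $X\sim\mu$. Proofs are in Appendix C.

### 5.1 Accuracy and calibration size

**Proposition 1.** *Let $\hat f_\omega$ be real-valued. Let $f_0$ be any function such that $f_0(X)$ has a Lebesgue density bounded by $K$. If $\sigma=\mathbb E|\hat f_\omega(X)-f_0(X)|$, then*
$$\Gamma_n\ge\tfrac12(2+4Kn\sigma)^{-1/2}.$$

For $f_0$ valued in $[0,1]$, fixed $K$ and $\sigma\le1$, rounding $f_0$ to a grid of mesh $\sigma$ attains this order, by Example 2.

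Suppose an algorithm converges to such an $f_0$ at rate $n_{\rm train}^{-\beta}$. Its worst-case lifted error can then vanish only if $n\gg n_{\rm train}^{\beta}$. This worst case includes response laws unrelated to $f_0$, so it describes a calibration step that assumes nothing about the quality of training. Theorem 4(a) covers the case where training accuracy is trusted.

### 5.2 Continuous and vector-valued predictions

**Proposition 2.** *Let $\mu$ be uniform on $[0,1]^d$, and let $\hat f_\omega$ take values in $\mathbb R^k$, with $k<d$.*

*(a) If almost every $\hat f_\omega$ is Lipschitz and has an absolutely continuous prediction law, then $\Gamma_n\ge c\,n^{-(d-k)/(2d)}$.*

*(b) Let $\hat f_\omega=f_0+W$, with $f_0$ bounded and measurable. Suppose the coordinates of $W$ are independent, centred, continuous Gaussian fields with*
$$\mathbb E\{W_j(x)-W_j(x')\}^2\ge\sigma^2\|x-x'\|^2\quad\text{for some }\sigma>0.$$
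*Then $\Gamma_n\le C\,n^{-(d-k)/(2d)}$.*

*The constants $c,C>0$ depend on the algorithm, $d$ and $k$, but not on $n$.*

If $f_0$ and $W$ are Lipschitz, both parts apply. Gaussian training noise then achieves the best exponent available to any algorithm covered by (a).

### 5.3 Discussion

Some restriction on $P_X$ is unavoidable. If $\mu$ is uniform on at least $n$ points that the lift distinguishes, then $\Gamma_n=1$.

Our errors are averages over $Z$, which includes the seed in Example 1. They are not uniform over predicted values. The optimal weights depend on $\mu$ and $Q$, and we do not claim an efficient way to compute them on infinite spaces. For unrestricted responses, the coverage rate of an individual lift is determined only up to the logarithm in Theorem 2.

## Conclusion

For a known lift and a dominated covariate law, the cost of conditioning is governed by the conditional expectation operator of the lift. An operator norm constraint gives the cost of estimation. A Hilbert–Schmidt constraint gives the cost of certifying a correct binary pilot. Any proposed lifted structure can therefore be assessed before responses are collected.

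## Appendix A. Proofs for the algorithm

### A.1 Proof of Lemma 1

We use the minimax theorem of Fan (1953) in the following form. Let $L(a,c)$ be affine in each variable on a product of convex sets. If the first set is compact and $L$ is continuous in $a$, then $\min_a\sup_cL=\sup_c\min_aL$.

**Step I: Write the objective as a supremum of affine functions.**

Let $\mathcal H=L^2(\nu\otimes\mu)$. Let $\mathcal M$ consist of the functions $M(z,x)=\langle u(z),v(x)\rangle$, where $u$ and $v$ are measurable maps into a common Euclidean unit ball. Weighted direct sums show that $\mathcal M$ is convex. Let
$$\mathcal N=\{N\in\mathcal H:\|N(z,\cdot)\|_2\le m^{-1/2}\text{ for almost all }z\}.$$
Then
$$b(a)+\frac{s(a)}{\sqrt m}=\sup_{M\in\mathcal M,\,N\in\mathcal N}\Big\{\int M\,d\pi-\langle a,M-N\rangle_{\mathcal H}\Big\}.\tag{5}$$

**Step II: Bound each term by the width.**

Fix $M=\langle u,v\rangle$ and $N\in\mathcal N$. Set $\Sigma=\int vv^\top d\mu$ and $\Phi=(I+m\Sigma)^{-1/2}v$. Then $\|\Phi\|\le1$ and
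$$\int\Phi\Phi^\top d\mu=\Sigma(I+m\Sigma)^{-1}\preceq I/m,$$
so $\Phi\in\mathcal F_m$. Moreover,
$$\|(I+m\Sigma)^{1/2}u(z)\|\le\{1+m\|M(z,\cdot)\|_2^2\}^{1/2}\le\sqrt2+\sqrt m\,\|(M-N)(z,\cdot)\|_2.$$
Since $\langle u,Tv\rangle=\langle(I+m\Sigma)^{1/2}u,T\Phi\rangle$ and $\|T\Phi\|\le1$, integration gives
$$\int M\,d\pi\le\sqrt2\,\Gamma_m+\sqrt m\,\|M-N\|_{\mathcal H}.$$
Thus each term in (5) has minimum at most $\sqrt2\Gamma_m$ on the ball $\|a\|_{\mathcal H}\le\sqrt m$. This ball is weakly compact, so the minimax theorem finishes the proof. ∎

### A.2 Proof of Theorem 1

Write $P_X=p\mu$, with $0\le p\le B$. Put $F_y(x)=\Pr(Y\le y\mid X=x)$, $G(y,z)=T(pF_y)(z)$ and $w=Tp$. Then $Z_o$ has law $w\nu$, and $F(y\mid z)=G(y,z)/w(z)$.

**Step I: Remove the normalisation.**

Let $e(z)=\sup_y|\widehat G(y,z)-G(y,z)|$, so that $|\hat w-w|\le e$. The function $G(\cdot,z)$ is non-decreasing and bounded by $w(z)$. Hence, if $\hat w>0$, the function $\hat w\widehat F=\hat w\wedge\sup_{y'\le y}\widehat G$ is within $e$ of $G$. It follows that $w\Delta\le2e$. If $\hat w\le0$, then $w\le e$ and the same bound holds. Therefore
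$$\mathbb E\Delta(Z_o)\le2\,\mathbb E\int e\,d\nu.\tag{6}$$

**Step II: Bound the stochastic error.**

We have $\mathbb E\widehat G(y,z)=A(pF_y)(z)$. Symmetrise, order the observations by $Y_i$, and apply Doob's $L^2$ inequality conditionally on the data. This gives
$$\mathbb E\sup_y|\widehat G(y,z)-A(pF_y)(z)|\le\frac4n\,\mathbb E\Big\{\sum_ia(z,X_i)^2\Big\}^{1/2}\le4\sqrt{B/n}\,\|a(z,\cdot)\|_2.\tag{7}$$

**Step III: Bound the bias uniformly in $y$.**

We use Rademacher–Menshov chaining. If $D\le n$, take $\lambda$ from (A2). Otherwise, take $\lambda=P_Y$. Let $F_\lambda$ be its distribution function, and set
$$V=F_\lambda(Y-)+V'\lambda(\{Y\}),$$
where $V'$ is an independent standard uniform variable. When $Y\sim\lambda$, the variable $V$ is uniform and $Y=F_\lambda^{-1}(V)$ almost surely (Rüschendorf, 2009). Since $P_Y\ll\lambda$, almost surely $Y\le y$ is equivalent to $V\le F_\lambda(y)$ for all $y$.

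For an interval $J$, put $g_J(x)=p(x)\Pr(V\in J\mid X=x)$. Let $v_\ell=(g_J)_J$, where $J$ runs over the dyadic subintervals of $(0,1]$ of length $2^{-\ell}$.

Each interval $(0,t]$ is a disjoint union of at most one dyadic interval from each level $0,\dots,L$ and a remainder $R$. The remainder is contained in an interval $J$ of level $L$. Hence
$$\sup_y|(T-A)(pF_y)(z)|\le\sum_{\ell=0}^L\|(T-A)v_\ell(z)\|+\sup_R|(T-A)g_R(z)|.\tag{8}$$
Since $0\le g_R\le g_J$ and $T$ is positive,
$$|(T-A)g_R(z)|\le Tg_J(z)+|Ag_R(z)|\le\|(T-A)v_L(z)\|+2\|a(z,\cdot)\|_2\|g_J\|_2.$$
Also, $\|g_J\|_2^2\le B\Pr(V\in J)$.

If $D>n$, take $L=\lceil\log_2n\rceil$. Then $\|v_\ell\|\le B$ and $\|g_J\|_2^2\le B/n$. The integral of (8) is at most
$$B(3+\log_2n)\,b(a)+2\sqrt{B/n}\,s(a).$$

If $D\le n$, then $\Pr(V\in J\mid X=x)\le D|J|$. Thus $\|v_\ell\|\le B(1\wedge\sqrt{D2^{-\ell}})$, and the integrated remainder vanishes as $L\to\infty$. Summing over $\ell$ bounds the integrated bias by $B(5+\log_2D)\,b(a)$.

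In both cases, (7) and Lemma 1 give
$$\mathbb E\int e\,d\nu\le\sqrt2B\{6+\log_2(D\wedge n)\}\Gamma_n.$$
Together with (6), this proves (3).

**Step IV: Deduce the claims for intervals and means.**

The masses of any interval under $F$ and $\widehat F$ differ by at most $2\Delta$. This proves the lower coverage bound and the length comparison. Write $\widehat C=[l,r]$. Since $\widehat F$ has finite support, minimality implies that $(l,r]$ has $\widehat F$-mass below $1-\alpha$. This proves the upper coverage bound when $F$ is continuous.

For means, let $\widehat N=n^{-1}\sum_ia(z,X_i)Y_i$ and $N=w\psi$. Then
$$w|\hat\psi-\psi|\le|\widehat N-N|+|\hat w-w|.$$
This follows by considering separately $\hat w\le0$ and the cases where $\widehat N/\hat w$ lies below, within or above $[0,1]$. Each term on the right has expected integral at most $Bb(a)+\sqrt{B/n}\,s(a)\le\sqrt2B\Gamma_n$. ∎

## Appendix B. Proofs of the minimax properties

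### B.1 Preliminary results

Let $\xi,\tilde\xi$ be independent standard Gaussian vectors. Let $H_1,H_2$ be continuously differentiable Lipschitz functions with mean zero under this law. We use the covariance identity (see Bobkov et al., 2001)
$$\mathbb E H_1(\xi)H_2(\xi)=\int_0^1\mathbb E\big\langle\nabla H_1(\xi),\nabla H_2(t\xi+\sqrt{1-t^2}\,\tilde\xi)\big\rangle\,dt.\tag{G1}$$
It implies the Poincaré inequality $\mathbb EH_1^2\le\mathbb E\|\nabla H_1\|^2$. We also use the Maurey–Pisier inequality (Pisier, 1986)
$$\mathbb E\exp H_1(\xi)\le\mathbb E\exp\{\tfrac\pi2\langle\nabla H_1(\xi),\tilde\xi\rangle\}.\tag{G2}$$

For finite-dimensional $\Phi$, put $\zeta(x)=\langle\xi,\Phi(x)\rangle$. This Gaussian field is unbounded, so we build priors from $\sin(\varepsilon\zeta)$. The next lemma shows that the resulting distortion is a small multiple of the width itself.

**Lemma 2.** *Let $\varepsilon>0$, $r(t)=\varepsilon t-\sin(\varepsilon t)$ and $\kappa=\sqrt3\,\varepsilon^3/2$. If $\Phi\in\mathcal F_m$, then*
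$$\int\big\{\mathbb E\,[T(r\circ\zeta)(z)]^2\big\}^{1/2}\nu(dz)\le\kappa\,\Gamma_m.$$
*If $\Phi$ satisfies (4), the same holds with $\Lambda_n$ in place of $\Gamma_m$.*

*Proof.* Regard $\Psi(x)=r(\zeta(x))$ as an element of the $L^2$ space of the Gaussian measure. The left side equals $\int\|T\Psi\|d\nu$, so it suffices to show that $\Psi/\kappa$ satisfies the relevant constraints.

The function $r$ is odd, and $|r'(t)|\le\varepsilon^3t^2/2$. Hence $\mathbb E\,r'(\zeta(x))^2\le\kappa^2$. By (G1) and Cauchy–Schwarz,
$$|\langle\Psi(x),\Psi(x')\rangle|\le\kappa^2|\langle\Phi(x),\Phi(x')\rangle|.$$
This gives $\|\Psi\|\le\kappa$ and proves the claim under (4).

If $\Phi\in\mathcal F_m$, the Poincaré inequality and (2) give, for real $h$,
$$\Big\|\int h\Psi\,d\mu\Big\|^2\le\mathbb E\Big\|\int h\,r'(\zeta)\Phi\,d\mu\Big\|^2\le\frac1m\,\mathbb E\int h^2r'(\zeta)^2d\mu\le\frac{\kappa^2\|h\|_2^2}{m}.$$
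Thus $\Psi/\kappa\in\mathcal F_m$. ∎

Now choose a finite-dimensional $\Phi\in\mathcal F_m$ with $\int\|T\Phi\|d\nu\ge0.97\,\Gamma_m$. Let $\xi=(\xi_1,\xi_2)$ consist of two independent standard Gaussian vectors. Define $g=g^\xi=(g_1,g_2)$ by
$$g_j(x)=\sin\{\langle\xi_j,\Phi(x)\rangle/3\}.\tag{9}$$
Then
$$\int\|g^\xi-g^{\xi'}\|^2d\mu\le\|\xi-\xi'\|^2/(9m).\tag{10}$$

**Lemma 3.** *Suppose the data have law $\mathbb P_\xi$ given $\xi$, where $\mathrm{KL}(\mathbb P_\xi,\mathbb P_{\xi'})\le\|\xi-\xi'\|^2/81$ for all $\xi,\xi'$. For any data-dependent numbers $c(z)$ and unit vectors $u(z)\in\mathbb R^2$,*
$$\mathbb E\int1\wedge|c+\langle u,Tg\rangle|\,d\nu\ge\Gamma_m/9.$$

*Proof.* Fix $z$ with $T\Phi(z)\ne0$, and let $e=T\Phi(z)/\|T\Phi(z)\|$. Put $t_j=\langle\xi_j,e\rangle$ and $\xi_j'=\xi_j-t_je$. Then $t\sim\mathcal N(0,I_2)$ is independent of $\xi'$.

By Pinsker's inequality, drawing the data from $\mathbb P_{\xi'}$ instead of $\mathbb P_\xi$ changes their joint law with $t$ by at most $\mathbb E\|t\|/(9\sqrt2)\le1/9$ in total variation. After this change, $\langle u,t\rangle$ is standard normal given the data, so its density is at most $0.4$. Hence, under the original law and for any data-dependent $c'$,
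$$\mathbb E\,[1\wedge|c'+\langle u,t\rangle|]\ge\int_0^1(1-0.8s)\,ds-\frac19=\frac{22}{45}.$$

Each $Tg_j(z)$ equals $\|T\Phi(z)\|t_j/3$ minus a remainder of the form in Lemma 2, with $\varepsilon=1/3$. Since $\|T\Phi\|/3\le1$, the quantity in the statement is at least
$$\frac{22}{135}\int\|T\Phi\|\,d\nu-\sqrt2\,\kappa\,\Gamma_m\ge(0.158-0.046)\Gamma_m\ge\Gamma_m/9.\qquad∎$$

### B.2 Proof of Theorem 2

The upper bounds follow from Theorem 1.

**Step I: Construct the response laws.**

Take $m=n$ in (9), and let $P_X=\mu$. Given $X=x$, let $Y$ have density
$$1+\tfrac13\{g_1(x)\cos2\pi y+g_2(x)\sin2\pi y\},\qquad0\le y\le1.$$
This lies in $[1/2,3/2]$, so the law belongs to $\mathcal P(1,2)$. The $\chi^2$ divergence for one observation is at most $\frac19\int\|g^\xi-g^{\xi'}\|^2d\mu$. By (10), the $n$ observations satisfy the hypothesis of Lemma 3.

**Step II: Bound the error for means.**

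Here $\psi=1/2-Tg_2/(6\pi)$. Lemma 3 gives Bayes risk at least $\Gamma_n/(54\pi)\ge\Gamma_n/170$. Replacing each $Y_i$ by a $\mathrm{Bernoulli}(Y_i)$ draw preserves $\psi$ and cannot increase the divergences. This proves the binary case.

**Step III: Bound the error for intervals.**

Let $\widehat C(z)\cap[0,1]$ have length $\ell$ and midpoint $y_0$, chosen arbitrarily if the set is empty. Its coverage is
$$\ell+\frac{\sin\pi\ell}{3\pi}\langle u,Tg(z)\rangle,\qquad u=(\cos2\pi y_0,\sin2\pi y_0).$$
If $\ell\wedge(1-\ell)\le\bar\alpha/3$, the density bound forces a coverage error of at least $\bar\alpha/2$. Otherwise, $\sin\pi\ell\ge2\bar\alpha/3$. In either case the error is at least
$$\frac{2\bar\alpha}{9\pi}\,\{1\wedge|c+\langle u,Tg(z)\rangle|\}$$
for some $c$ determined by $\ell$. Lemma 3 gives Bayes risk at least $2\bar\alpha\Gamma_n/(81\pi)\ge\bar\alpha\Gamma_n/128$. ∎

### B.3 Proof of Theorem 3

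The construction uses the classical fact that the Hilbert kernel defines a bounded operator while its triangular truncation does not (Kwapień and Pełczyński, 1970).

Let $L=\frac12\log n\ge4$ and $N=2^{n+2}$. Let $\mu$ be uniform on $(\mathbb R/\mathbb Z)\times\{\pm1\}^N$, and write $X=(s,u)$. Let $W$ have density $1/(2L|w|)$ on $e^{-L}/4\le|w|\le1/4$. Let $\tau_1,\dots,\tau_N$ be signs with mean $1/L$. All these variables are independent. Define
$$Z=(q,u'),\qquad q=s+W\ \ (\mathrm{mod}\ 1),\qquad u'_j=\operatorname{sign}(W)\,\tau_ju_j.$$
Then $Z$ is uniform and independent of $(W,\tau)$.

**Step I: Show that $\Gamma_n\le3/L^2$.**

The character $e^{2\pi iks}\prod_{j\in J}u_j$ is an eigenfunction of $T$, with eigenvalue
$$L^{-|J|}\,\mathbb E[\operatorname{sign}(W)^{|J|}e^{-2\pi ikW}].$$
For $J=\varnothing$, Parseval's identity bounds the sum of the squared moduli by $2e^L/L^2$. For $|J|=1$, each modulus is at most $2/L^2$, because $|\int_a^b(\sin t)/t\,dt|\le2$ for $0\le a\le b$. For $|J|\ge2$, each modulus is at most $1/L^2$.

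By (2), the Fourier coefficients of any $\Phi\in\mathcal F_n$ have squared norms at most $1/n$. These squared norms sum to at most one. Hence
$$\Gamma_n^2\le\frac{2e^L}{nL^2}+\frac4{L^4}\le\frac9{L^4}.$$

**Step II: Show that no interval works for both values of a hidden sign.**

Draw $I$ uniformly from $\{1,\dots,N\}$. Given $I$, let $Y=s+\mathbb I(u_I=-1)$, with $s\in[0,1)$. The law of $Y$ given $(Z,I)$ is continuous.

Suppose $1/4<q<3/4$. Let $H_q$ be the law of $q-W$ plus an independent fair Bernoulli variable. Each of
$$(0,q),\quad(q,1),\quad(1,1+q),\quad(1+q,2)$$
has $H_q$-mass $1/4$. Since $u_I=\operatorname{sign}(W)\tau_Iu'_I$, the lifted density with respect to $H_q$ is $1+u_I'/L$ on the two outer intervals. It is $1-u_I'/L$ on the two inner ones.

Consider an interval whose complement has $H_q$-mass $t$. Let $e_\pm$ be its coverage errors when $u'_I=\pm1$.

If $t\le1/4$, its complement lies in the outer intervals up to null sets. Thus $e_\pm=|t(1\pm1/L)-\alpha|$, and
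$$e_++e_-\ge2\max\{t/L,|t-\alpha|\}\ge\alpha/L.$$
If $t>1/4$, its miscoverage is at least $3/16$, and again $e_++e_-\ge\alpha/L$.

**Step III: Show that the sign stays hidden.**

The calibration covariates divide the $N$ coordinates into at most $2^n$ classes with identical observed signs. The posterior law of $I$ is uniform on its class. If this class has size $M$, then $\mathbb E(1/M)\le2^n/N=1/4$.

The variable $Z_o$ is uniform and independent of $(I,\mathcal D_n)$. So $\theta=\mathbb E[u_I'\mid\mathcal D_n,Z_o]$ is independent of $q$, and $\mathbb E\theta^2=\mathbb E(1/M)\le1/4$. The Bayes risk is therefore at least
$$\frac12\cdot\frac{1-\mathbb E|\theta|}{2}\cdot\frac\alpha L\ge\frac\alpha{8L}\ge\frac{\alpha\,\Gamma_n\log n}{48}.\qquad∎$$

### B.4 Proof of Corollary 1

**Step I: Show that $\Gamma_n\to0$ is equivalent to compactness.**

If $\Gamma_n\to0$, Lemma 1 approximates $T$ uniformly on $\{|g|\le1\}$ by Hilbert–Schmidt operators. Hence $\mathcal K$ is totally bounded.

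Conversely, let $k_1,\dots,k_J$ be a $\delta$-net of $\mathcal K$, and put $h_j(x)=\int\operatorname{sign}(k_j)\,dQ(\cdot\mid x)$. For $|g|\le1$,
$$\|Tg\|_1\le\max_j\int h_jg\,d\mu+2\delta.$$
Apply this to $g_1$ from (9), with $m=n$. The Poincaré inequality and (2) give $\mathbb E(\int h_jg_1d\mu)^2\le1/n$. Lemma 3 with no data gives $\mathbb E\|Tg_1\|_1\ge\Gamma_n/9$. Thus $\Gamma_n/9\le\sqrt{J/n}+2\delta$, and so $\Gamma_n\to0$.

**Step II: Show consistency for unrestricted responses.**

By Theorem 2, it remains to show that compactness implies $R^{\rm cov}_n(B,\infty)\to0$. Let $E_k$ denote conditional expectation under $\nu$ along an increasing, generating sequence of finite partitions of $\mathcal Z$. Martingale convergence and compactness give
$$\delta_k=\sup_{|g|\le1}\|(T-E_kT)g\|_1\to0.$$
Run Algorithm 1 with the bounded non-negative kernel of $A=E_kT$. Use (6)–(8) with $\lambda=P_Y$.

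Since $\sum_Jg_J\le B$, Khintchine's inequality bounds the integral of each summand in (8) by an absolute constant times $B\delta_k$. By positivity, the remainder is at most $\|Tv_L\|+\|E_kTv_L\|$. Cauchy–Schwarz gives
$$\int\langle v_L,u\rangle^2d\mu\le B\sum_Ju_J^2\int g_J\,d\mu=B2^{-L}\|u\|^2.$$
So $v_L/B\in\mathcal F_{2^L}$, and the integrated remainder is at most $2B\Gamma_{2^L}$. Let $n$, then $k$, then $L$ tend to infinity. This proves (a).

**Step III: Prove (b).**

By (2), $\sqrt n\|T\Phi(z)\|\le\|d\pi_z/d\mu\|_2$ for $\Phi\in\mathcal F_n$.

For the reverse bound, take a finite partition $\{C_j\}$ of $\mathcal X$, ignoring $\mu$-null cells. Set $\Phi=e_j/\sqrt{n\mu(C_j)}$ on $C_j$, with $e_j$ orthonormal. For large $n$, we have $\Phi\in\mathcal F_n$ and
$$n\|T\Phi(z)\|^2=\sum_j\pi_z(C_j)^2/\mu(C_j).$$
Along an increasing, generating sequence of partitions, this sum increases to $\|d\pi_z/d\mu\|_2^2$, by the $L^2$ martingale theorem. Monotone convergence finishes the proof. ∎

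### B.5 Proof of Theorem 4

**Step I: Prove (a).**

Let $m=n\delta^2$, and take $a$ from Lemma 1. The estimator
$$T\eta_0(z)+n^{-1}\sum_ia(z,X_i)\{Y_i-\eta_0(X_i)\}$$
has risk at most $\delta b(a)+s(a)/\sqrt n\le\sqrt2\,\delta\Gamma_m$.

For the lower bound, take $\eta=\eta_0+\delta g_1/8\in[1/5,4/5]$, with $g_1$ from (9). By (10), the Kullback–Leibler divergence for $n$ observations is at most
$$n\cdot\frac{25}4\cdot\frac{\delta^2}{64}\cdot\frac{\|\xi-\xi'\|^2}{9m}\le\frac{\|\xi-\xi'\|^2}{81}.$$
Lemma 3 gives risk at least $\delta\Gamma_m/72$.

**Step II: Construct a certificate.**

Let $\mathcal G=\{g:|g|\le1,\ \|Tg\|_1\ge2\Lambda_n\}$. If this set is empty, take $U=2\Lambda_n$.

Otherwise, consider a finite convex combination $\sum_j\theta_jg_j\otimes g_j$, with $g_j\in\mathcal G$. It is the kernel of $\Phi=(\sqrt{\theta_j}g_j)_j$. We have $\|\Phi\|\le1$, and Jensen's inequality gives $\int\|T\Phi\|d\nu\ge2\Lambda_n>\Lambda_n$. So (4) fails, and the kernel has norm greater than $1/n$ in $L^2(\mu\otimes\mu)$.

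Take the element of least norm in the closure of these convex combinations, and normalise it to a kernel $K$ of norm one. Then $0\preceq K\preceq I$, and $\langle g,Kg\rangle\ge1/n$ on $\mathcal G$.

Put $g=\eta-\eta_0$ and $\vartheta=n\langle g,Kg\rangle$. If $\|Tg\|_1\ge2\Lambda_n$, then $2\Lambda_ng/\|Tg\|_1\in\mathcal G$. Hence, in all cases,
$$\|Tg\|_1\le2\Lambda_n\sqrt{1\vee\vartheta}.$$

With $e_i=Y_i-\eta_0(X_i)$, let
$$\hat\vartheta=\frac1{n-1}\sum_{i\ne j}K(X_i,X_j)e_ie_j.$$
This has mean $\vartheta$. Hoeffding's variance formula for U-statistics gives
$$\operatorname{var}\hat\vartheta\le4n\|Kg\|_2^2+4\le4(\vartheta+1).$$
By Chebyshev's inequality, with probability at least $0.9$ we have $\vartheta\le\hat\vartheta+\sqrt{40(\vartheta+1)}$, which implies $\vartheta\le2\hat\vartheta+41$. Thus
$$U=2\Lambda_n\sqrt{41+2\hat\vartheta_+}$$
is a certificate. Under $\eta_0$, we have $2\mathbb E\hat\vartheta_+=\mathbb E|\hat\vartheta|\le2$. Therefore $\mathbb E_{\eta_0}U\le2\sqrt{43}\,\Lambda_n\le14\Lambda_n$.

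**Step III: Construct separated alternatives.**

Choose a finite-dimensional $\Phi$ satisfying (4), with $\gamma=\int\|T\Phi\|d\nu\ge0.97\Lambda_n$. Let $\varepsilon=1/10$, $g=\sin(\varepsilon\zeta)$ and $\eta=\eta_0+g/4$.

The variable $\|T\zeta\|_1$ has mean $\sqrt{2/\pi}\,\gamma$. Its second moment is at most $\gamma^2$, by Minkowski's inequality. By the Paley–Zygmund inequality, it is at least $0.38\Lambda_n$ with probability at least $1/(2\pi)$.

By Lemma 2 and Markov's inequality, $\|T(r\circ\zeta)\|_1\le\varepsilon\Lambda_n/4$ with probability at least $0.96$. Hence $\|T\eta-T\eta_0\|_1\ge\Lambda_n/400$ with prior probability at least $0.119$. Under the mixture, any certificate therefore satisfies $U\ge\Lambda_n/400$ with probability at least $0.107$.

**Step IV: Show that the mixture is close to the pilot law.**

Put $h=1/\{16\eta_0(1-\eta_0)\}\le1/3$, and let primes denote an independent copy. The $\chi^2$ divergence of the mixture from the law under $\eta_0$ satisfies
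$$1+\chi^2=\mathbb E\Big(1+\int hgg'\,d\mu\Big)^n\le\mathbb E\exp\Big(n\int hgg'\,d\mu\Big).$$
Apply (G2) first in $\xi$ and then in $\xi'$. The exponent is odd in the relevant variable each time, so it has mean zero. We obtain
$$1+\chi^2\le\mathbb E\exp(\tilde\xi^\top M\tilde\xi'),\qquad M=\frac{\pi^2n\varepsilon^2}{4}\int h\cos(\varepsilon\zeta)\cos(\varepsilon\zeta')\,\Phi\Phi^\top d\mu,$$
where $\tilde\xi,\tilde\xi'$ are independent standard Gaussian vectors, independent of $M$.

By (4), $\|M\|_{\rm HS}\le\varepsilon^2$. Given $M$, the last expectation equals
$$\det(I-M^\top M)^{-1/2}\le(1-\varepsilon^4)^{-1/2}\le1+\varepsilon^4.$$
The total variation distance is thus at most $0.005$. It follows that $\Pr_{\eta_0}(U\ge\Lambda_n/400)\ge0.1$, which proves the lower bound in (b). ∎

## Appendix C. Proofs for the applications

### C.1 Proof of Proposition 1

Divide the line into $n$ consecutive intervals of equal probability under the law of $f_0(X)$. Let $\Phi(x)$ be the $j$th standard basis vector when $f_0(x)$ lies in the $j$th interval. Then $\Phi\in\mathcal F_n$.

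Let $\sigma_z=\mathbb E[|\hat f_\omega(X)-f_0(X)|\mid Z=z]$. With conditional probability at least $1/2$, $f_0(X)$ lies within $2\sigma_z$ of the prediction. This window meets at most $2+4Kn\sigma_z$ of the intervals. Cauchy–Schwarz gives
$$\|T\Phi(z)\|\ge\tfrac12(2+4Kn\sigma_z)^{-1/2}.$$
Integrate and apply Jensen's inequality. ∎

### C.2 Proof of Proposition 2

**Step I: Prove (a).**

Divide $[0,1]^d$ into $r^d$ equal cubes, with $r=\lceil n^{1/d}\rceil$. Let $\Phi\in\mathcal F_n$ be the vector of their indicators. If the level set specified by $z$ meets $N(z)$ closed cubes, then $\|T\Phi(z)\|\ge N(z)^{-1/2}$.

Let $E$ be the event that both the Lipschitz constant of $\hat f_\omega$ and its prediction density at $\hat f_\omega(X)$ are at most $M$. Choose $M$ so that $\Pr(E)\ge1/2$. An $M$-Lipschitz image of one cube has volume at most $(2M\sqrt d/r)^k$. Hence
$$\mathbb E[N(Z)\mid E]\le2M(2M\sqrt d)^k\,r^{d-k}.$$
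Jensen's inequality, conditionally on $E$, proves (a).

**Step II: Prove (b).**

We adapt the Fourier argument of Kaufman (1968) and Berman (1969). Fix a finite-dimensional $\Phi\in\mathcal F_n$. Let $\rho_\omega$ be the image of the vector measure $\Phi\,d\mu$ under $\hat f_\omega$. Its expected total variation equals $\int\|T\Phi\|d\nu$.

Its Fourier transform is $\hat\rho_\omega(\theta)=\int\Phi\,e^{i\langle\theta,\hat f_\omega\rangle}d\mu$. By (2), $\|\hat\rho_\omega(\theta)\|^2\le1/n$. Averaging over the Gaussian field also gives
$$\mathbb E\|\hat\rho_\omega(\theta)\|^2\le\iint e^{-\sigma^2\|\theta\|^2\|x-x'\|^2/2}\mu(dx)\mu(dx')\le(2\pi)^{d/2}(\sigma\|\theta\|)^{-d}.$$
Splitting the integral at $\|\theta\|=n^{1/d}/\sigma$ yields
$$\mathbb E\int_{\mathbb R^k}\|\hat\rho_\omega(\theta)\|^2d\theta\le C_{d,k}\,\sigma^{-k}n^{-1+k/d}.$$
By Plancherel's theorem, $\rho_\omega$ almost surely has a density whose expected squared $L^2$ norm obeys the same bound. Taking $\Phi$ constant shows in particular that the prediction law is absolutely continuous.

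The density is supported in the ball of radius $\sup_x\|\hat f_\omega(x)\|$. This ball has finite expected volume, because the supremum of a continuous Gaussian field on a compact set has all moments. Cauchy–Schwarz now proves (b). ∎
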